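# THE CONVEX INTERIOR MAPPING THEOREM FOR TWO OR MORE EQUATIONS HAS NO OPTIMAL BOREL HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed sets $K$ of $m\times n$ matrices force $f(0)\in\operatorname{int}f(C)$ for every continuous $f$ with an approximate Jacobian map that is upper semicontinuous at $0$ and equals $K$ there. Let $m\ge2$, and let $C$ be a convex set on which some matrix is surjective at $0\in\overline C$. We show that these sets $K$ do not form a Borel class, and that some of them force the conclusion without any rate of openness. The proofs use a criterion in terms of curves on the unit sphere, which is necessary and sufficient when $C$ is a cone. A second exact criterion covers the family of all convex sets with a given tangent cone.

## 1. Introduction

A continuous map with a surjective derivative at a point sends each neighborhood of that point onto a neighborhood of its image. Halkin [5] and Pourciau [14] carried this principle over to compact sets of matrices. Jeyakumar and Luc [9] allowed unbounded sets. Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $C$ be convex, and let an approximate Jacobian map of $f$ be upper semicontinuous at $a\in\overline C$, with value $K$ there. Their Theorem 3.3 gives $f(a)\in\operatorname{int}f(C)$ provided that

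$$\text{every matrix in }\ \overline{\operatorname{co}}\,K\cup\operatorname{co}(K_\infty\setminus\{0\})\ \text{ is surjective on $C$ at $a$}.\tag{1.1}$$

Here $K_\infty$ is the recession cone of $K$.

Condition (1.1) is known not to be necessary. For $m=n$ and $C=\mathbb R^n$, Jaramillo, Madiedo and Sánchez-González [8, Theorem 4.1 and Example 4.4], building on Luc [13], showed that a strictly weaker condition suffices. It asks that the least singular values of the matrices in $\operatorname{co}K$ have a positive infimum, called the *regularity index*. Uniform surjectivity also underlies the Banach space theorems of [4, 7]. Related results appear in [6] for prederivatives and in [3] for openness at a single point. To our knowledge, uniform surjectivity is the weakest hypothesis on $K$ used so far, and it yields openness at a linear rate.

Our aim is to find out how far the hypothesis can be weakened. We take $a=0$, and attach to $K$ and to the tangent cone of $C$ a function $\rho\ge0$ on the unit sphere of $\mathbb R^m$. In the setting of [8], its infimum is the regularity index. When $C$ is a convex cone, we prove that $K$ forces the interior mapping property exactly when there is no *continuous curve* along which $\rho$ tends to zero. We also characterize the sets $K$ that work for all convex sets with a given tangent cone. We do not obtain an exact criterion for a single non-conical set.

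The main results are two lower bounds. Both hold for every $m\ge2$ and every convex $C$ on which at least one matrix is surjective at $0$, that is, whenever (1.1) can be satisfied at all.

* Some closed convex $K$ forces the interior mapping property but guarantees no rate of openness, however slow (Theorem 4.3). An argument that produces a rate therefore cannot reach the optimal theorem.
* The closed convex sets that force the property do not form a Borel class, or even an analytic one. For a cone $C$ the class is complete coanalytic (Theorem 5.1). So no Borel replacement for (1.1) is both necessary and sufficient.

Section 2 fixes the notation and collects three lemmas. Section 3 contains the exact criteria, together with a counterexample to the partial Jacobian theorem [9, Theorem 4.3]. Section 4 deals with rates. Section 5 proves the non-Borel theorem and draws a consequence for multiplier rules.

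## 2. Approximate Jacobians and Curves

Vectors carry the Euclidean norm, and $\mathcal L=L(\mathbb R^n,\mathbb R^m)$ carries the operator norm. We write $B$ for the closed unit ball of any of these spaces and $S$ for the unit sphere of $\mathbb R^m$. Smooth means $C^\infty$.

A closed set $\partial f(x)\subseteq\mathcal L$ is an *approximate Jacobian* of a continuous map $f$ at $x$ if

$$\limsup_{s\downarrow0}\frac{\langle w,f(x+su)-f(x)\rangle}{s}\le\sup_{M\in\partial f(x)}\langle w,Mu\rangle\qquad(u\in\mathbb R^n,\ w\in\mathbb R^m).$$

A choice of such a set at every $x$ is an *approximate Jacobian map*. It is *upper semicontinuous at* $0$ if, for each $\eta>0$, we have $\partial f(x)\subseteq\partial f(0)+\eta B$ for all $x$ near $0$. The mean value theorem [10, Theorem 2.2.2] states that

$$f(x)-f(0)\in\overline{\operatorname{co}}\,\big(\partial f([0,x])\,x\big).\tag{2.1}$$

Throughout, $K\subseteq\mathcal L$ is nonempty and closed. Its recession cone $K_\infty$ consists of the limits of sequences $s_kM_k$ with $s_k\downarrow0$ and $M_k\in K$. The set $C\subseteq\mathbb R^n$ is convex with $0\in\overline C$, and its tangent cone $T$ is the closure of $\bigcup_{s>0}sC$. We call $C$ a *cone* if $sC=C$ for all $s>0$. A matrix $M$ is *surjective on* $C$ if $0\in\operatorname{int}M(C)$.

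Let $\mathcal A(K)$ be the class of continuous maps $f:\mathbb R^n\to\mathbb R^m$ with $f(0)=0$ that have an approximate Jacobian map, upper semicontinuous at $0$, with $\partial f(0)=K$. We say that $K$ **forces interiority on** $C$ if

$$0\in\operatorname{int}f(C\cap\delta B)\quad\text{for all }f\in\mathcal A(K)\text{ and all }\delta>0.$$

Whenever we show that this fails, we produce an $f$ with $0\notin\operatorname{int}f(C)$. Our results therefore apply equally to the conclusion as worded in [9].

For $p\in\mathbb R^n$ and $r>0$, put

$$h_r(p)=\frac1r\max_{x\in\overline C\cap rB}\langle p,x\rangle,\qquad h_T(p)=\max_{u\in T\cap B}\langle p,u\rangle .$$

These functions are sublinear in $p$, and $0\le h_r(p)\le h_T(p)\le|p|$. If $r<r'$, then $(r/r')(\overline C\cap r'B)\subseteq\overline C\cap rB$. Hence $\overline C\cap rB$ is continuous in $r$ for the Hausdorff distance, and $h_r(p)$ is jointly continuous and nonincreasing in $r$. If $C$ is a cone, then $h_r=h_T$. Define

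$$\rho(v)=\inf_{M\in\operatorname{co}K}h_T(M^{\top}v)\quad(v\in S),\qquad \alpha=\inf_{v\in S}\rho(v).$$

The function $\rho$ is bounded. For $m=n$ and $C=\mathbb R^n$, the number $\alpha$ is the regularity index of [8].

A **null curve** of a function $g:S\to[0,\infty)$ is a continuous map $v:[0,\infty)\to S$ with $g(v(t))\to0$ as $t\to\infty$. The curve itself need not converge.

**Lemma 2.1.** *Let $f\in\mathcal A(K)$. There are continuous maps $A:(0,1]\times B\to\operatorname{co}K$ and $\varepsilon:(0,1]\to(0,\infty)$, with $\varepsilon(r)\to0$ as $r\to0$, such that*

$$|f(x)-A(r,x/r)\,x|\le r\varepsilon(r)\qquad(0<r\le1,\ |x|\le r).$$

*Proof.* Put $d(x)=\operatorname{dist}(f(x),(\operatorname{co}K)x)$. This function is bounded on $B$. By (2.1) and upper semicontinuity, $d(x)=o(|x|)$. So we can choose a continuous $\varepsilon$, tending to $0$ at $0$, with $\varepsilon(r)>\sup_{0<|x|\le r}d(x)/|x|$.

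For each $(r,u)\in(0,1]\times B$, some $M\in\operatorname{co}K$ satisfies $|f(ru)-rMu|<r\varepsilon(r)$. This inequality persists near $(r,u)$ and is convex in $M$. A partition of unity now gives $A$. □

**Lemma 2.2.** *Let $Y$ be a compact, locally path connected metric space, and let $\psi:(0,\delta]\times Y\to\mathbb R$ be continuous. Suppose that for every $\eta\in(0,\delta)$ the set $\{\psi\le0\}$ has a connected subset meeting both $\{\eta\}\times Y$ and $\{\delta\}\times Y$. Then there is a continuous curve $(r(t),y(t))$, $t\ge0$, with $r(t)\to0$ and $\psi(r(t),y(t))<2r(t)$.*

*Proof.* Let $r_k=2^{-k}\delta$. The components of the open set $\{\psi<r\}$ are path connected. So for each $j\ge1$ this set contains a path from level $r=\delta$ to level $r=r_j$. For $k\le j$, let $z_{j,k}$ be the last point of this path at level $r_k$. For $k<j$, the path runs from $z_{j,k}$ to $z_{j,k+1}$ inside $\{r\le r_k\}$.

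Along a diagonal subsequence of $j$, we have $z_{j,k}\to z_k$ for every $k$, and $\psi(z_k)\le r_k$. Fix $k$. For large $j$ in the subsequence, local path connectedness joins $z_k$ to $z_{j,k}$ inside $\{\psi<2r,\ r=r_k\}$. The same holds with $k+1$ in place of $k$. Hence $z_k$ is joined to $z_{k+1}$ inside $\{\psi<2r,\ r\le r_k\}$. Concatenating these paths proves the lemma. □

Call a function on $\mathbb R$ *regular* if it is smooth and is constant on $(-\infty,0]$. Every bounded nonnegative function that tends to $0$ at $+\infty$ lies strictly below a regular function with the same limit. We use this fact without comment.

**Lemma 2.3.** *Let $v:[0,\infty)\to S$ and $M:[0,\infty)\to\operatorname{co}K$ be continuous. There are regular curves $\tilde v:\mathbb R\to S$ and $\tilde M:\mathbb R\to\operatorname{co}K$ with $|\tilde M^\top\tilde v-M^\top v|\to0$ at $+\infty$. Each $\tilde v(t)$ is a nonnegative linear combination of values of $v$.*

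*Proof.* Redefine the curves on $(-\infty,1]$ by their values at $1$. Take a locally finite smooth partition of unity $(\chi_i)$ with supports in intervals of length less than $1$, and choose $t_i\in\operatorname{supp}\chi_i$. Put $\tilde M=\sum\chi_iM(t_i)$, and let $\tilde v$ be the normalization of $\sum\chi_iv(t_i)$. If the intervals are short enough, then $\tilde v$ is well defined and $\|\tilde M-M\|+\|M\|\,|\tilde v-v|\to0$. □

We also need the following theorem of Browder [2]. *If $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $\Phi:[a,b]\times X\to X$ is continuous, then $\{(r,x):\Phi(r,x)=x\}$ has a connected subset meeting both $\{a\}\times X$ and $\{b\}\times X$.*

## 3. Exact Convex Interior Mapping Theorems

We first show that omitted values produce a curve. The maps $A$ and $\varepsilon$ are those of Lemma 2.1.

**Lemma 3.1.** *Let $f\in\mathcal A(K)$, $0<\eta<\delta\le1$ and $y\notin f(C\cap\delta B)$. There is a connected set of triples $(r,u,v)\in[\eta,\delta]\times B\times S$, meeting the levels $r=\eta$ and $r=\delta$, on which*

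$$h_r\big(A(r,u)^\top v\big)\le\varepsilon(r)+r+|y|/r.\tag{3.1}$$

*Proof.* Let $L$ be the maximum of $\|A\|$ on $[\eta,\delta]\times B$. Choose $\theta\in(0,1)$ with $2\theta L\le\eta$, and a point $c$ in the relative interior of $C$ with $|c|\le\eta$. For $r\in[\eta,\delta]$, put

$$D_r=\theta c+(1-\theta)(\overline C\cap rB)\subseteq C\cap rB .$$

These compact convex sets increase continuously with $r$. Hence the nearest point $\pi_r(x)$ of $D_r$ to $x$ is continuous in $(r,x)$. For $x\in D_\delta$, define

$$v(x)=\frac{y-f(x)}{|y-f(x)|},\qquad\Phi(r,x)=\pi_r\big(z+A(r,z/r)^\top v(z)\big),\quad\text{where }z=\pi_r(x).$$

Browder's theorem gives a connected set of fixed points $(r,x)$ meeting both end levels.

At such a point $x\in D_r$, so $z=x$, and $p=A(r,x/r)^\top v(x)$ is an outward normal to $D_r$ at $x$. Every point of $\overline C\cap rB$ lies within $2\theta r$ of $D_r$. Therefore

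$$\langle p,x\rangle=\max_{x'\in D_r}\langle p,x'\rangle\ge rh_r(p)-2\theta rL\ge rh_r(p)-r^2 .$$

On the other hand,

$$\langle p,x\rangle\le\langle v(x),f(x)\rangle+r\varepsilon(r)=\langle v(x),y\rangle-|y-f(x)|+r\varepsilon(r)\le|y|+r\varepsilon(r).$$

So the triples $(r,x/r,v(x))$ form the required set. □

**Lemma 3.2.** *If $K$ does not force interiority on $C$, there are continuous curves $v(t)\in S$, $M(t)\in\operatorname{co}K$ and $r(t)\in(0,1]$, defined for $t\ge0$, with*

$$r(t)\to0\qquad\text{and}\qquad h_{r(t)}\big(M(t)^\top v(t)\big)\to0 .$$

*Proof.* Take $f\in\mathcal A(K)$ and $\delta\le1$ with $0\notin\operatorname{int}f(C\cap\delta B)$. For each $\eta\in(0,\delta)$, apply Lemma 3.1 to an omitted value $y$ with $|y|\le\eta^2$. This verifies the hypothesis of Lemma 2.2 for $Y=B\times S$ and

$$\psi(r,u,v)=h_r(A(r,u)^\top v)-\varepsilon(r)-2r .$$

Along the resulting curve $(r(t),u(t),v(t))$, put $M(t)=A(r(t),u(t))$. □

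For the converse we run through a curve of matrices very slowly as $|x|\to0$. Slowly varying linear maps are a familiar device, as in the logarithmic spiral maps associated with John's work [11]. Here we add a small radial term, which makes the map omit a whole curve of values.

**Lemma 3.3.** *Let $v:\mathbb R\to S$, $M:\mathbb R\to\operatorname{co}K$ and $e:\mathbb R\to(0,\infty)$ be regular, with $e(t)\to0$ as $t\to+\infty$. Choose a smooth nondecreasing function*

$$\Lambda\ge1+\|M\|+e+2/e+\|M'\|+|(ev)'|+|v'|,$$

*and any smooth $G$ with $G(t)\ge\Lambda(t+1)^2$. Put $r(t)=\exp(-\int_0^tG)$, and define $f(0)=0$ and*

$$f(x)=M(t)x-e(t)\,|x|\,v(t)\qquad\text{for }|x|=r(t).$$

*Let $E$ consist of $0$ and the points $x$ with $\langle v(t),M(t)x\rangle\le e(t)|x|/2$, where $|x|=r(t)$. Then:*

(i) *$|f(x)|\le|x|\sqrt{\log(1/|x|)}$ for $0<|x|\le r(1)$;*

(ii) *$f\in\mathcal A(K)$, and $f$ is smooth off the origin;*

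(iii) *$f(E)$ contains none of the points $r(s)v(s)$, $s\in\mathbb R$. In particular, $0\notin\operatorname{int}f(E)$.*

*Proof.* Since $G\ge1$, the function $r$ is a decreasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$. So $f$ is well defined, and it is smooth off the origin.

(i) We have $|f(x)|\le\Lambda(t)|x|$. For $t\ge1$ we also have $\log(1/r(t))\ge\int_{t-1}^tG\ge\Lambda(t)^2$.

(ii) By (i), $f$ is continuous at $0$. With $\hat x=x/|x|$, the gradient of $t$ as a function of $x$ is $-\hat x/(G(t)|x|)$. Hence

$$Df(x)=M-ev\,\hat x^\top-\frac1G\big(M'\hat x-(ev)'\big)\hat x^\top ,$$

and so $\|Df(x)-M(t)\|\le e(t)+1/\Lambda(t)\le2e(t)$.

For $x\ne0$, put $\partial f(x)=K+2e(t)B$. This set is closed and its convex hull contains $Df(x)$, so it is an approximate Jacobian at $x$. Put $\partial f(0)=K$. For $u\ne0$ and $s|u|=r(t)$,

$$\frac{\langle w,f(su)\rangle}{s}\le\sup_{N\in K}\langle w,Nu\rangle+e(t)\,|w|\,|u| .$$

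Since $e(t)\to0$, the set $K$ is an approximate Jacobian at $0$, and $\partial f$ is upper semicontinuous there.

(iii) Suppose that $f(x)=r(s)v(s)$ with $x\in E$. Then $x\neq0$, say $|x|=r(t)$, and

$$\langle v(t),f(x)\rangle\le-e(t)r(t)/2\le-r(t)/\Lambda(t).$$

Thus $\langle v(t),v(s)\rangle<0$ and $1/\Lambda(t)\le r(s)/r(t)\le\Lambda(t)$. The second relation means that

$$\Big|\int_t^sG\,\Big|\le\log\Lambda(t).\tag{3.2}$$

Let $J$ be the set of points between $t$ and $s$ that lie within distance $1$ of $t$. Either $J$ has length $1$, or its endpoints are $t$ and $s$, in which case $\int_J|v'|\ge|v(t)-v(s)|>1$. In both cases $\int_J(1+|v'|)\ge1$. For $\sigma\in J$,

$$G(\sigma)\ge\Lambda(\sigma+1)^2\ge\Lambda(t)\,(1+|v'(\sigma)|).$$

So the left side of (3.2) is at least $\Lambda(t)$, which is impossible. □

**Lemma 3.4.** *If $\rho$ has a null curve $v$, there is an $f\in\mathcal A(K)$, smooth off the origin, with $0\notin\operatorname{int}f(T)$. Moreover, each $x\in T\setminus\{0\}$ satisfies $\langle v(t),f(x)\rangle<0$ for some $t$.*

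*Proof.* Choose a continuous $\kappa(t)>\rho(v(t))$ that tends to $0$. The inequality $h_T(M^\top v(t))<\kappa(t)$ has a solution $M\in\operatorname{co}K$ for each $t$. It is open in $t$ and convex in $M$, so a partition of unity gives a continuous solution $M(t)$.

Take $\tilde v$ and $\tilde M$ from Lemma 2.3, and a regular $e>2h_T(\tilde M^\top\tilde v)$ that tends to $0$. Apply Lemma 3.3 to these data. Then $T\subseteq E$, which proves the first assertion. For $x\in T$ with $|x|=r(t)$ we have $\langle\tilde v(t),f(x)\rangle<0$. The second assertion follows, because $\tilde v(t)$ is a nonnegative combination of values of $v$. □

We can now state the two criteria.

**Theorem 3.5.** *Let $C$ be a convex cone. The following are equivalent.*

(a) *$K$ forces interiority on $C$.*

(b) *$0\in\operatorname{int}f(C)$ for every $f\in\mathcal A(K)$ that is smooth off the origin.*

(c) *The function $\rho$ has no null curve.*

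*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 3.4. If (a) fails, the curve $v$ of Lemma 3.2 is a null curve of $\rho$, because $h_r=h_T$. □

Condition (1.1) depends on $C$ only through $T$. The next theorem identifies the weakest sufficient condition with this feature.

**Theorem 3.6.** *Let $T$ be a closed convex cone. The set $K$ forces interiority on every convex set with tangent cone $T$ at $0$ if and only if there is no continuous curve $(v,M):[0,\infty)\to S\times\operatorname{co}K$ such that*

$$\limsup_{t\to\infty}\,\langle v(t),M(t)u\rangle\le0\qquad\text{for every }u\in\operatorname{ri}T.\tag{3.3}$$

*Proof.* Suppose that $K$ fails to force interiority on such a set $C$, and take the curves of Lemma 3.2. Let $u\in\operatorname{ri}T$ be nonzero. The convex set $\bigcup_{s>0}sC$ has closure $T$, so it contains $u$. Hence $ru/|u|\in\overline C$ for small $r$. For large $t$ this gives

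$$\langle v(t),M(t)u\rangle\le|u|\,h_{r(t)}(M(t)^\top v(t)),$$

and (3.3) follows.

Conversely, let $(v,M)$ satisfy (3.3). By Lemma 2.3 we may assume that both curves are regular. Put $p=M^\top v$. Let $u_1,u_2,\dots$ be dense in $\operatorname{ri}T$. Let $T_k$ be the closed convex cone generated by $u_1,\dots,u_k$, and let $T_k^\circ$ be its polar cone. By Carathéodory's theorem, $T_k\cap B$ lies in a multiple of $\operatorname{co}\{0,u_1,\dots,u_k\}$. So for each fixed $k$,

$$\operatorname{dist}(p(t),T_k^\circ)=\max_{u\in T_k\cap B}\langle p(t),u\rangle\to0 .$$

Choose positive integers $k(t)\to\infty$ so slowly that the projection $q(t)$ of $p(t)$ onto $T_{k(t)}^\circ$ satisfies $|p(t)-q(t)|\to0$. Both $|q|$ and $|p-q|$ are at most $|p|$. Take a regular $e>4|p-q|$ that tends to $0$, and let $r$, $f$ and $E$ be given by Lemma 3.3. Define

$$C=\{x\in T:\ \langle q(t),x\rangle\le e(t)r(t)/4\ \text{ for all }t\in\mathbb R\}.$$

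This set is closed and convex, and it contains $0$. If $x\in C$ and $|x|=r(t)$, then $\langle p(t),x\rangle\le e(t)r(t)/2$. Hence $C\subseteq E$, and $0\notin\operatorname{int}f(C)$.

It remains to compute the tangent cone of $C$. Fix $j$. For all $t$ beyond some $t_j$ we have $k(t)\ge j$, and so $\langle q(t),u_j\rangle\le0$. On $(-\infty,t_j]$, the function $q$ is bounded and $er$ is bounded away from zero. Thus $su_j\in C$ for small $s>0$. By density, the tangent cone of $C$ is $T$. □

The two criteria are different, even when $\alpha>0$.

**Example 3.7.** Let $n=2$, $m=1$ and

$$f(x)=x_1^{1/3}+x_2,\qquad K=[1,\infty)\times\{1\},\qquad C=\{x:\ x_2^2\le x_1\le1\}.$$

Put $\partial f(x)=K$ when $x_1=0$, and $\partial f(x)=\{Df(x)\}$ otherwise. This is an approximate Jacobian map, and $\partial f(x)\subseteq K$ near $0$. So $f\in\mathcal A(K)$.

The tangent cone $T=\{x_1\ge0\}$ contains $(0,\pm1)$. Hence $\alpha\ge1$, and $K$ forces interiority on $T$. On $C$, however, $f(x)\ge|x_2|^{2/3}+x_2\ge0$. Thus $0\notin\operatorname{int}f(C)$.

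This example also shows that [9, Theorem 4.3] is false as stated. That theorem forms the set in (1.1) separately for two partial approximate Jacobian maps that are upper semicontinuous at the point. It asserts interiority when all the resulting block matrices are surjective on $C$. Here the partial approximate Jacobians at $0$ are $[1,\infty)$ and $\{1\}$, so the block matrices are $(s,1)$ with $s>0$. Each of them is surjective on $C$, since $sx_2^2+x_2$ changes sign at $x_2=0$.

The main theorem of [9] is not affected, and it follows from Theorem 3.6.

**Corollary 3.8** ([9, Theorem 3.3]). *If (1.1) holds with $a=0$, then $K$ forces interiority on $C$.*

*Proof.* We use the compactness argument of [9, Lemma 3.1]. Suppose that (3.3) holds for some curve. Write $M(k)=\sum_{j=0}^{mn}\lambda_{kj}M_{kj}$ as a convex combination of elements of $K$, and put $b_k=\max_j\|\lambda_{kj}M_{kj}\|$.

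Pass to a subsequence along which $v(k)\to v_0$ and one of two cases occurs. In the first, $(b_k)$ is bounded and $M(k)\to N\in\overline{\operatorname{co}}\,K$. In the second, $b_k\to\infty$ and each $\lambda_{kj}M_{kj}/b_k$ converges. Then $M(k)/b_k$ tends to a sum $N$ of elements of $K_\infty$, not all zero, so $N\in\operatorname{co}(K_\infty\setminus\{0\})$. In both cases (3.3) gives $\langle v_0,Nu\rangle\le0$ on $\operatorname{ri}T$, and hence on $C$. This contradicts (1.1). □

## 4. Interior Mapping Without a Rate

A null curve is harder to find than a sequence along which $\rho$ tends to zero. To exploit this, we show that convexity of $K$ puts almost no restriction on $\rho$. The argument is a spherical version of the classical representation of a bounded upper semicontinuous function as an infimum of paraboloids.

For an even, upper semicontinuous function $g:S\to[0,1]$, let

$$Q_g=\{H\in\mathbb R^{m\times m}:\ H=H^\top,\ \ \langle w,Hw\rangle\ge g(w)\text{ for all }w\in S\}.$$

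This set is closed and convex, and it contains the identity $I$. Its recession cone is the cone of positive semidefinite matrices.

**Lemma 4.1.** *For every $v\in S$, we have $\inf_{H\in Q_g}|Hv|=g(v)$.*

*Proof.* For $H\in Q_g$ we have $|Hv|\ge\langle v,Hv\rangle\ge g(v)$. Now let $\eta>0$. There is an open set $U\subseteq S$, containing $v$ and $-v$, on which $g<g(v)+\eta$. Choose $L>0$ with $L(1-\langle v,w\rangle^2)\ge1$ for all $w\in S\setminus U$. Then

$$H=(g(v)+\eta)I+L(I-vv^\top)$$

belongs to $Q_g$, and $|Hv|=g(v)+\eta$. □

**Lemma 4.2.** *Let $N\in\mathcal L$ be surjective on the convex set $C$, and let $K_g=\{HN:H\in Q_g\}$. Then $K_g$ is closed and convex, and its function $\rho$ satisfies $\rho\le\|N\|g$. It forces interiority on $C$ if and only if $g$ has no null curve.*

*Proof.* The linear map $H\mapsto HN$ is injective, so $K_g$ is closed and convex. Since $N$ is surjective on $C$, the continuous function $w\mapsto h_1(N^\top w)$ is positive on $S$. Let $c>0$ be its minimum. For $H\in Q_g$, $v\in S$ and $0<r\le1$,

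$$c\,g(v)\le c\,|Hv|\le h_r\big((HN)^\top v\big)\le h_T\big((HN)^\top v\big)\le\|N\|\,|Hv| .\tag{4.1}$$

Lemma 4.1 now gives $\rho\le\|N\|g$.

If $g$ has a null curve, then so does $\rho$. Since $C\subseteq T$, Lemma 3.4 gives an $f\in\mathcal A(K_g)$ with $0\notin\operatorname{int}f(C)$. Conversely, if $K_g$ does not force interiority on $C$, then by (4.1) the curve $v$ of Lemma 3.2 is a null curve of $g$. □

Part (a) of the next theorem is the familiar uniform case, included for comparison.

**Theorem 4.3.**

(a) *Let $C$ be a cone, $0<\beta<\alpha$ and $f\in\mathcal A(K)$. Then $\beta\delta B\subseteq f(C\cap\delta B)$ for all small $\delta>0$.*

(b) *Let $\alpha=0$. For every function $\varphi:(0,\infty)\to(0,\infty)$, there are $f\in\mathcal A(K)$, smooth off the origin, and $\delta_k\downarrow0$ with $\varphi(\delta_k)B\not\subseteq f(C\cap\delta_kB)$.*

(c) *Let $m\ge2$, and suppose that some matrix is surjective on $C$. Then there is a closed convex $K$ with $\alpha=0$ that forces interiority on $C$.*

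*Proof.* (a) If $\delta\le1$ and $y\notin f(C\cap\delta B)$, then (3.1) at the level $r=\delta$ gives $\alpha\le\varepsilon(\delta)+\delta+|y|/\delta$. For small $\delta$ this implies $|y|>\beta\delta$.

(b) Choose $v_k\in S$, $M_k\in\operatorname{co}K$ and positive numbers $e_k\to0$ with $h_T(M_k^\top v_k)\le e_k$, for $k\ge1$. If $m=1$, pass to a subsequence on which $v_k$ is constant. Take regular curves $v$, $M$, $e$ as in Lemma 3.3 that equal $v_k$, $M_k$, $e_k$ on $[2k,2k+1]$.

Start with $G(t)=\Lambda(t+1)^2$. For $k=1,2,\dots$ in turn, add to $G$ a nonnegative smooth function supported in $(2k,2k+1)$, with integral so large that

$$s\sqrt{\log(1/s)}<\varphi(r(2k))\qquad\text{for }0<s\le r(2k+1).$$

This step does not change $r(2k)$, and later steps change neither $r(2k)$ nor $r(2k+1)$.

Let $f$ be the resulting map. Put $\delta_k=r(2k)$ and $y_k=\varphi(\delta_k)v_k$. If $|x|\le r(2k+1)$, then $|f(x)|<|y_k|$ by Lemma 3.3(i). If $x\in C$ and $r(2k+1)\le|x|\le\delta_k$, then $\langle v_k,f(x)\rangle\le0$. Hence $y_k\notin f(C\cap\delta_kB)$.

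(c) Choose pairwise disjoint nonempty open caps $U_2,U_3,\dots$ in one open hemisphere of $S$. Let $g=1/k$ on $U_k\cup(-U_k)$, and let $g=1$ elsewhere. This function is even and upper semicontinuous, and its infimum is $0$.

A null curve of $g$ would eventually stay in the union of the caps $\pm U_k$. By connectedness it would then stay in a single cap, where $g$ is a positive constant. So $g$ has no null curve, and $K=K_g$ has the required properties by Lemma 4.2. □

**Remark 4.4.** Let $C$ be a cone. If $m=1$, or if $K$ and $C$ are semialgebraic, then $K$ forces interiority exactly when $\alpha>0$. For $m=1$ this follows from Theorem 3.5, because $S$ has two points. In the semialgebraic case, $\rho$ is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. If $\alpha=0$, some point $(v_0,0)$ lies in the closure of the graph of $\rho$. The curve selection lemma [1, Theorem 2.5.5] then supplies a null curve.

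## 5. Borel Hypotheses and Multiplier Rules

Let $\mathcal K$ be the set of nonempty closed convex subsets of $\mathcal L$. We give it the σ-algebra generated by the sets $\{K:K\cap O\neq\emptyset\}$, with $O\subseteq\mathcal L$ open. This makes $\mathcal K$ a standard Borel space, whose Borel sets are those of Painlevé–Kuratowski convergence; see [12, Section 12.C] and [15, Chapters 4 and 14]. For example, the condition $\alpha>0$ is Borel, since $\alpha<c$ says that $K$ meets a fixed open set.

A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a compact metrizable space in the product topology. A tree is *well-founded* if it has no infinite branch. The set of well-founded trees is complete coanalytic, and in particular is not analytic [12, Theorem 27.1]. In $\mathcal K$, completeness refers to Borel reductions. The coding of trees by nested open sets used below is standard.

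**Theorem 5.1.** *Let $m\ge2$, and suppose that some matrix is surjective on the convex set $C$. There is a Borel map $\tau\mapsto K_\tau$ from trees to $\mathcal K$ such that:*

(i) *every matrix of every $K_\tau$ is surjective on $C$, and all the sets $K_\tau$ have the same recession cone;*

(ii) *$K_\tau$ forces interiority on $C$ if and only if $\tau$ is well-founded.*

*Consequently, the class of $K\in\mathcal K$ that force interiority on $C$ is not analytic, and so is not Borel. If $C$ is a cone, this class is complete coanalytic.*

*Proof.* Write $|s|$ for the length of a finite sequence $s$. Since $m\ge2$, we can choose nonempty open caps $U_s\subseteq S$ with three properties:

* all points of $U_\emptyset$ have negative coordinates;
* $\operatorname{diam}U_s\le2^{-|s|}$;
* the caps indexed by the one-term extensions of $s$ are pairwise disjoint subsets of $U_s$.

For each $k$, the caps $U_s$ and $-U_s$ with $|s|=k$ are then pairwise disjoint. Define

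$$g_\tau(v)=\inf\Big(\{1\}\cup\{2^{-|s|}:\ s\in\tau,\ v\in U_s\cup(-U_s)\}\Big).$$

This function is even in $v$ and upper semicontinuous in the pair $(\tau,v)$. Fix a matrix $N$ that is surjective on $C$, and let $K_\tau=K_{g_\tau}$ be the set of Lemma 4.2.

*The map is Borel.* Suppose that $K_\tau$ meets an open set $O$, say $HN\in O$ with $H\in Q_{g_\tau}$. For small $\eta>0$, the matrix $H'=H+\eta I$ satisfies $H'N\in O$ and $\langle w,H'w\rangle>g_\tau(w)$ on $S$. By joint upper semicontinuity and the compactness of $S$, this inequality holds for all trees near $\tau$. So $\{\tau:K_\tau\cap O\ne\emptyset\}$ is open.

*Proof of (i).* The recession cone of $K_\tau$ consists of the matrices $HN$ with $H$ positive semidefinite, so it does not depend on $\tau$. For surjectivity it suffices to show that each $H\in Q_{g_\tau}$ is invertible.

Suppose that $Hv=0$ with $v\in S$. Then $g_\tau(v)=0$. After a change of sign if necessary, $v$ lies in caps $U_s$ with $|s|$ arbitrarily large. Let $w$ be a boundary point of such a cap in $S$. It lies in no cap $\pm U_{s'}$ with $|s'|\ge|s|$. Therefore

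$$2^{-|s|}\le g_\tau(w)\le\langle w,Hw\rangle=\langle w-v,H(w-v)\rangle\le\|H\|\,4^{-|s|},$$

which fails for large $|s|$.

*Proof of (ii).* Let $\tau$ have an infinite branch, with initial segments $s_0,s_1,\dots$. Choose $v_k\in U_{s_k}$, and join $v_k$ to $v_{k+1}$ inside $U_{s_k}$. The result is a null curve of $g_\tau$ that lies in $U_\emptyset$.

Conversely, let $v$ be a null curve of $g_\tau$, and fix $k\ge1$. For large $t$, the point $v(t)$ lies in the union of the caps $\pm U_s$ with $s\in\tau$ and $|s|=k$. By connectedness, the curve eventually stays in one of them, with index $s_k$. Disjointness forces $s_{k+1}$ to extend $s_k$. So $\tau$ has an infinite branch.

Lemma 4.2 now gives (ii). Borel preimages of analytic sets are analytic, so the class in the theorem is not analytic.

*The upper bound for cones.* By Theorem 3.5 and Lemma 3.2, a set $K\in\mathcal K$ fails to force interiority exactly when there is a continuous curve $(v,M):[0,\infty)\to S\times\mathcal L$ with

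$$M(t)\in K\ \text{ for all rational }t\ge0,\qquad h_T(M(t)^\top v(t))\to0 .$$

The continuous curves form a Polish space under locally uniform convergence, and the displayed relation between $K$ and $(v,M)$ is Borel. Its projection to $\mathcal K$ is analytic. Hence the class is coanalytic, and by (ii) it is complete. □

The assumption $m\ge2$ cannot be dropped. For $m=1$ and a cone $C$, the Borel condition $\alpha>0$ is exact by Remark 4.4.

The same obstruction applies to multiplier rules such as [9, Theorem 5.1]. Let $m=1+p+q$ and $F=(F_0,\dots,F_{p+q})$, and consider the problem

$$\text{(P)}\qquad\min F_0(x)\quad\text{subject to}\quad F_i(x)\le0\ \ (1\le i\le p),\qquad F_j(x)=0\ \ (p<j\le p+q).$$

Call $K\in\mathcal K$ *realizable* if $0$ is a local solution of (P) for some $F\in\mathcal A(K)$. Since $F(0)=0$, all constraints are then active at $0$. For such points, realizability is the strongest necessary optimality condition that can be stated in terms of $\partial F(0)$ alone.

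**Corollary 5.2.** *Let $2\le m\le n$. The realizable sets do not form a Borel subset of $\mathcal K$. Hence every Borel condition that holds for all realizable sets also holds for some set that is not realizable.*

*Proof.* Apply Theorem 5.1 with $C=\mathbb R^n$. It suffices to show that $K_\tau$ is realizable exactly when $\tau$ has an infinite branch.

Suppose that $0$ is a local solution for some $F\in\mathcal A(K_\tau)$. For small $\delta$, the set $F(\delta B)$ contains no point $(-s,0,\dots,0)$ with $s>0$. So $K_\tau$ does not force interiority, and $\tau$ has an infinite branch.

Conversely, an infinite branch gives a null curve $v$ of $g_\tau$, and hence of $\rho$, inside $U_\emptyset$. Let $F$ be the map of Lemma 3.4. Each $x\ne0$ satisfies $\langle v(t),F(x)\rangle<0$ for some $t$. All coordinates of $v(t)$ are negative, so some coordinate of $F(x)$ is positive. Thus either $x$ is infeasible or $F_0(x)>0$. Hence $0$ is the unique solution of (P). □
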